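\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{The $1/e$ Rule for a Social Planner:\\
Security Spending under Epidemic Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A risk-neutral agent whose breach probability is log-convex in its investment spends at most $1/e$ of its expected loss on security. We ask whether the same limit applies to a planner who chooses the investments of a whole network of such agents.

We first consider the large population epidemic model of Lelarge and Bolot, with strong protection and a planner who does not observe the graph. We give a necessary and sufficient condition for the $1/e$ rule to hold for every population. On Erd\H{o}s--R\'enyi graphs, the condition is that the reproduction number be at most one. For any larger reproduction number, optimal spending can approach the entire expected loss as direct attacks become rare.

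We then consider finite networks with independent protections. If every minimal cut has at most $k$ agents, we find the best constant that can replace $1/e$. It is about $36.8\%$, $71.5\%$ and $85.1\%$ for $k=1,2,3$, and is approached by random networks of which the planner knows only the law. Finally, over all monotone risks on $n$ agents, the supremum of the fraction spent is $1-(1+o(1))/\sqrt{\kappa n\log n}$, with $\kappa\approx0.6476$.
\end{abstract}

\section{Introduction}

The best known guideline in the economics of security is due to Gordon and Loeb \cite{gl}: an agent should not spend more than $1/e\approx37\%$ of the loss it would expect without protection. Some assumption on the protection is needed, as Willemson showed \cite{will}. Baryshnikov \cite{bar} and Lelarge \cite{lel} found a natural one, namely that the breach probability be log-convex in the amount invested.

A second result of \cite{lel} concerns agents who can contaminate each other. Such agents ignore the benefit that their protection brings to others, and a social planner would choose more protection than they do. Taken together, the two results raise a question. If each agent has a log-convex protection, is the planner still bound by the $1/e$ rule? If not, what takes its place? The answer decides whether a regulator, or the manager of an enterprise network, may apply the guideline to an aggregate budget.

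Gordon, Loeb, Lucyshyn and Zhou \cite{gllz} account for externalities by adding a fixed external loss to the private loss of one firm. The $1/e$ rule then carries over to the sum of the two losses. Log-convexity also survives on attack graphs when the attacker follows a single best path, the setting of \cite{abd}. Ebel and Mitra \cite{em} show that a strategic attacker can push a single defender well beyond the Gordon--Loeb level. For epidemic models, there are algorithms to compute the planner's allocation \cite{prec,mlb}, and the indirect benefit of vaccination is known to have a range of increasing returns \cite{duij}. We know of no earlier work that determines the fraction of the expected loss a planner may spend when the externality is produced by contagion.

Our first main result (Theorem \ref{th:iff}) says exactly when the rule holds for all populations in the large population model of \cite{lb,lel} with strong protection. On Erd\H{o}s--R\'enyi graphs the boundary is the epidemic threshold. The best bound valid for all populations and all attack probabilities equals $1/e$ when the reproduction number $R$ is at most one, and equals $1$ as soon as $R>1$ (Proposition \ref{prop:er}). The failure does not require heterogeneous agents. With identical agents, exponential protections and $R=5$, the fraction spent can approach $64.8\%$ as direct attacks become rare.

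Our second main result (Theorem \ref{th:width}) gives a substitute for the rule on finite networks. We call the \emph{width} of a network the largest size of a minimal set of agents whose protection shields some agent from the attack. In width $k$ the planner spends at most an explicit fraction $g_k<1$ of the expected loss, however many agents there are. The constant $g_1$ is $1/e$, and each $g_k$ is best possible when the network may be random. The proof uses the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{ppz}.

Our third main result (Theorem \ref{th:n}) drops the epidemic mechanism. We assume only that the loss is a non-decreasing function of the set of protections that fail. With $n$ independent protections the fraction spent is still bounded away from one, and we find the gap asymptotically, including its constant.

Section \ref{sec:model} sets up the planner's problem. Section \ref{sec:mf} treats large random graphs, and Section \ref{sec:finite} treats finite networks. All logarithms are natural.

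\section{Optimal security investment for a social planner}\label{sec:model}

\subsection{The rule for a single agent}

A \emph{protection} is a continuous, non-increasing, log-convex function $s:\R_+\to(0,1]$. An agent who invests $x$ is in the non-secure state $N$ with probability $s(x)$, and in the secure state $S$ otherwise. The number $v=s(0)$ is its \emph{vulnerability}. We only need the examples $s(x)=ve^{-\alpha x}$ and $s(x)=ve^{-\min(\alpha x,a)}$, with $\alpha,a\ge0$. The second describes a divisible product in limited supply.

\begin{proposition}[{\cite{bar}, \cite[Theorem 2]{lel}}]\label{prop:gl}
If $L:\R_+\to(0,\infty)$ is non-increasing and log-convex, then every minimizer of $L(x)+x$ is at most $L(0)/e$.
\end{proposition}

\subsection{Interconnected agents}\label{sec:net}

Consider $n$ agents with protections $s_i$ and losses $\ell_i\ge0$. Given the investments $x=(x_1,\dots,x_n)$, their states are independent. A \emph{scenario} consists of a set of directly attacked agents and a set of directed links that transmit the attack. The scenario is drawn from an arbitrary fixed law, independently of the states.

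Agent $j$ is \emph{hit}, and loses $\ell_j$, if there is a path of transmitting links from an attacked agent to $j$ on which every agent is in state $N$. The endpoints are included, and the path may consist of $j$ alone. Thus an agent in state $S$ neither suffers nor relays an attack. This is called strong protection in \cite{lel}.

Let $L(x)$ be the total expected loss and $|x|=\sum_ix_i$ the total spending. We always assume $L(0)>0$. The planner is risk-neutral, knows the law of the scenario, and solves
\begin{equation}\label{eq:plan}
\min\{L(x)+|x|:\ x\ge0\}.
\end{equation}
A solution $x^*$ is called an \emph{optimum}, and $|x^*|/L(0)$ is its \emph{spending ratio}. Comparison with $x=0$ shows that this ratio is at most one. In particular (\ref{eq:plan}) may be restricted to a compact set. We will often use the fact that if continuous functions on a compact set converge uniformly, then every limit point of their minimizers minimizes the limit.

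\begin{remark}
Selfish agents do obey the rule. The expected loss of $j$ is $\ell_js_j(x_j)$ times a factor that depends only on the other investments and is largest when they vanish. By Proposition \ref{prop:gl}, every pure Nash equilibrium has $|x|\le L(0)/e$. A spending ratio above $1/e$ is therefore out of reach of all such equilibria, however well the agents coordinate.
\end{remark}

\section{The $1/e$ rule on large random graphs}\label{sec:mf}

\subsection{The large population model}

We use the local mean field model of \cite{lb}, in the form of \cite[Proposition 2]{lel}. Each agent is attacked directly with probability $p\in(0,1)$, and each link transmits with probability $q\in(0,1)$ (written $q^+$ in \cite{lel}). The degree $D$ has generating function $\Psi$ and mean $\lambda\in(0,\infty)$. The \emph{reproduction number} is $R=q\lambda$.

If a fraction $\sigma\in(0,1]$ of the agents is in state $N$, the fraction hit is the solution $y(\sigma)\in(0,1)$ of
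\begin{equation}\label{eq:fix}
y=\sigma\phi(y),\qquad \phi(y)=1-(1-p)\Psi(1-qy).
\end{equation}
An agent in state $N$ is hit with probability $\Phi(\sigma)=\phi(y(\sigma))$. Since $\phi$ is concave, $\phi(y)-y\phi'(y)\ge\phi(0)=p$. Hence $y/\phi(y)$ has a positive derivative, and it runs from $0$ to $1/\phi(1)>1$. The functions $y$ and $\Phi$ are thus well defined, smooth and increasing.

We take (\ref{eq:fix}) as the definition of the model. It describes a tree in which each agent has $D$ potential infectors. For Poisson $D$ it is the limit of the Erd\H{o}s--R\'enyi graph $G(n,\lambda/n)$. We do not treat the size-biased variant that arises for undirected graphs with other prescribed degrees.

A \emph{population} is a finite list of classes. Class $i$ has mass $\mu_i>0$, with $\sum_i\mu_i=1$, a loss $\ell_i\ge0$ and a protection $s_i$. Classes are independent of the graph, which the planner does not observe. If each member of class $i$ invests $x_i$, the loss and the spending per capita are
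\begin{equation}\label{eq:L}
L(x)=\Phi\Big(\sum_i\mu_is_i(x_i)\Big)\sum_i\mu_i\ell_is_i(x_i),\qquad |x|=\sum_i\mu_ix_i .
\end{equation}
In this section, (\ref{eq:plan}) refers to these quantities. As $s_i$ is convex, nothing would be gained by treating the members of a class unequally. We say that \emph{the rule holds} for $(\Psi,p,q)$ if every optimum of every population has spending ratio at most $1/e$.

\subsection{A necessary and sufficient condition}

We state the Erd\H{o}s--R\'enyi case first and prove it after the general theorem. For $\nu\ge0$, let $\theta(\nu)$ be the largest solution in $[0,1]$ of $\theta=1-e^{-\nu\theta}$. It is continuous in $\nu$, and positive exactly when $\nu>1$.

\begin{proposition}\label{prop:er}
Let $D$ be Poisson.
\begin{itemize}
\item[(i)] For every $p\in(0,1)$, the rule holds if and only if $R\le1$.
\item[(ii)] Let $R>1$ and $\beta\in(0,1)$. There are populations with two classes, both of vulnerability one, whose spending ratios tend to $\beta$ as $p\to0$.
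\item[(iii)] Let $R>1$ and $\beta\in(0,1)$. There are populations of identical agents, with $s(x)=e^{-\alpha x}$, whose spending ratios tend to $\beta\,\dfrac{2\log R}{R\,\theta(R)}$ as $p\to0$.
\end{itemize}
\end{proposition}

The fraction in (iii) tends to one as $R$ decreases to one. It is about $0.870$ for $R=2$, and about $0.648$ for $R=5$, the value used in the figures of \cite{lel}.

For a general degree distribution, define for $0<w<1$
\[
K(w)=\frac{\Psi(w)}{\Psi'(w)},\qquad T(w)=K(w)+(1-w)K'(w).
\]
So $T(w)$ is the value at $1$ of the tangent to $K$ at $w$. Note that $K$ extends continuously to $K(1)=1/\lambda$.

\begin{theorem}\label{th:iff}
For given $(\Psi,p,q)$, the following are equivalent:
\begin{itemize}
\item[(a)] the rule holds;
\item[(b)] for every population, $L$ is log-convex in the vector $x$;
\item[(c)] $T(1-qy(\sigma))\ge q\sigma$ for all $\sigma\in(0,1]$.
\end{itemize}
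If $R>1$, they fail for all sufficiently small $p$.
\end{theorem}

\begin{remark}\label{rem:K}
If $K$ is concave, then $T\ge1/\lambda$, so the rule holds whenever $R\le1$. For Poisson, binomial, negative binomial and constant degrees, $K$ is affine. Then $T\equiv1/\lambda$, and (c) is exactly $R\le1$. Some condition on the degrees is needed. For $\Psi(w)=(1+3w^2)/4$, the function $K$ is strictly convex and $T<1/\lambda$. For each $p$, (c) then fails at $R=1$, and by continuity also for $R$ slightly below one.
\end{remark}

\begin{proof}
Let $H(t)=\log\Phi(e^{-t})$ for $t\ge0$. We first show that $H''$ has the sign of the difference in (c). Write $\sigma=e^{-t}$, $y=y(\sigma)$, $w=1-qy$, and $\eta(y)=y\phi'(y)/\phi(y)\in(0,1)$. Differentiating $\log y=-t+\log\phi(y)$ gives
\[
\frac{dy}{dt}=-\frac{y}{1-\eta},\qquad H'=-\frac{\eta}{1-\eta},\qquad H''=\frac{y\eta'}{(1-\eta)^3}.
\]
We have $\phi'=q(1-\phi)/K(w)$, $\phi=y/\sigma$ and $\Psi''/\Psi'=(1-K')/K$. Therefore
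\[
\eta=\frac{q(\sigma-y)}{K(w)},\qquad \frac{y\phi''}{\phi'}=-\frac{qy(1-K'(w))}{K(w)} .
\]
Substituting in $y\eta'/\eta=1+y\phi''/\phi'-\eta$, we obtain
\begin{equation}\label{eq:H}
H''(t)=\frac{\eta}{(1-\eta)^3K(w)}\,\big(T(w)-q\sigma\big).
\end{equation}

(c)$\Rightarrow$(b). Sums of log-convex functions are log-convex, so both sums in the formula (\ref{eq:L}) for $L$ are log-convex in $x$. By (\ref{eq:H}), $u\mapsto\log\Phi(e^u)$ is convex and increasing. Composing it with the logarithm of the first sum shows that $\log L$ is convex.

(b)$\Rightarrow$(a). Let $x^*\ne0$ be an optimum. The function $u\mapsto L(ux^*/|x^*|)$ is non-increasing and log-convex, and its sum with $u$ is minimal at $u=|x^*|$. Proposition \ref{prop:gl} applies.

(a)$\Rightarrow$(c). Suppose that (c) fails at $\sigma=v$. We build a population that violates the rule. Let
\[
\psi(t)=\log\Phi(v)-\log\Phi(ve^{-t}).
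\]
Then $\psi(0)=0$ and, by (\ref{eq:H}), $\psi''(0)>0$. Choose $t_0>0$ such that $\psi''>0$ on $[0,t_0]$ and $\psi(t_0)<1$. Put
\[
a_0=1-\psi(t_0),\qquad \omega=\inf_{0\le t<t_0}\frac{e^{\psi(t_0)-\psi(t)}-1}{t_0-t}.
\]
For $t<t_0$, the quotient is strictly larger than $(\psi(t_0)-\psi(t))/(t_0-t)$, which is at least $\psi(t_0)/t_0$. Its limit at $t_0$ is $\psi'(t_0)>\psi(t_0)/t_0$. By compactness $\omega t_0>\psi(t_0)$. So we can fix $\beta<1$ with
\begin{equation}\label{eq:beta}
\beta(a_0+\omega t_0)>1 .
\end{equation}

Let $c_1=\beta/e$ and $c_2=\beta\omega/e$. Take two classes with masses $\epsilon$ and $1-\epsilon$, losses $1/(\epsilon v\Phi(v))$ and $0$, and protections
\[
s_1(x)=ve^{-\min(\epsilon x/c_1,\,a_0)},\qquad s_2(x)=ve^{-\min((1-\epsilon)x/c_2,\,t_0)}.
\]
Then $L(0)=1$. An optimum never invests beyond the point where a protection becomes constant. In the variables $a=\epsilon x_1/c_1\in[0,a_0]$ and $t=(1-\epsilon)x_2/c_2\in[0,t_0]$, the planner minimizes
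\[
e^{-a}\,\frac{\Phi\big(\epsilon ve^{-a}+(1-\epsilon)ve^{-t}\big)}{\Phi(v)}+c_1a+c_2t .
\]
As $\epsilon\to0$, this converges uniformly to $J(a,t)=e^{-a-\psi(t)}+c_1a+c_2t$. By the definition of $\omega$,
\begin{align*}
e^{1-a-\psi(t)}&=e^{a_0-a}\,e^{\psi(t_0)-\psi(t)}\\
&\ge(1+a_0-a)\big(1+\omega(t_0-t)\big)\ge1+(a_0-a)+\omega(t_0-t).
\end{align*}
Hence
\[
J(a,t)-J(a_0,t_0)\ge\frac{1-\beta}{e}\big((a_0-a)+\omega(t_0-t)\big),
\]
and $(a_0,t_0)$ is the only minimizer of $J$. The spending ratio of every optimum thus tends to $\beta(a_0+\omega t_0)/e$. By (\ref{eq:beta}) it exceeds $1/e$ for small $\epsilon$.

Finally, let $R>1$ and fix $0<\sigma_1<1/R<\sigma_2<1$. Since $\phi(y)\le p+Ry$, we have $\Phi(\sigma_1)\le p/(1-R\sigma_1)$, which tends to $0$ with $p$. Since $R\sigma_2>1$, there is $y_2\in(0,1)$, independent of $p$, with $\sigma_2(1-\Psi(1-qy_2))>y_2$. Hence $\Phi(\sigma_2)\ge y(\sigma_2)>y_2$. Under (c), $H$ is convex with $H(0)\le0$, so that
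\[
\Phi(\sigma_2)\le\Phi(\sigma_1)^{\log\sigma_2/\log\sigma_1}.
\]
This is impossible for small $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:er}]
Here $K\equiv1/\lambda$, so (i) follows from Theorem \ref{th:iff}.

For the other parts, note that $\Phi=1-(1-p)e^{-R\sigma\Phi}$. Thus $\Phi>1-e^{-R\sigma\Phi}$, which forces $\Phi(\sigma)>\theta(R\sigma)$. Every limit point of $\Phi(\sigma)$ as $p\to0$ solves the equation defining $\theta(R\sigma)$. Hence $\Phi(\sigma)\to\theta(R\sigma)$. The convergence is uniform in $\sigma$, because the functions are monotone and the limit is continuous on $[0,1]$.

(ii) Let $c=\beta/\log R$. The first class has mass $p$, loss $1/(p\Phi(1))$ and $s_1\equiv1$. The second has no loss and $s_2(x)=e^{-(1-p)x/c}$. Then $L(0)=1$. If $ct$ is spent per capita on the second class, the objective converges uniformly to
\[
\frac{\theta(Re^{-t})}{\theta(R)}+ct .
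\]
On $[0,\log R]$, the inverse of $t\mapsto\theta(Re^{-t})$ is
\[
\theta\mapsto\log R-\log\int_0^1\frac{du}{1-u\theta}.
\]
The integral is increasing and log-convex in $\theta$. So this inverse is decreasing and concave, and the same holds for $t\mapsto\theta(Re^{-t})$. It follows that $\theta(Re^{-t})/\theta(R)\ge1-t/\log R$ on this interval. For $t\ge\log R$ the limiting loss is zero. Since $\beta<1$, the only minimizer of the limit is $t=\log R$, where the spending is $\beta$.

(iii) Take $\ell=1/\Phi(1)$ and $s(x)=e^{-x/c}$, with $c=2\beta/(R\theta(R))$. The objective converges uniformly to $e^{-t}\theta(Re^{-t})/\theta(R)+ct$. For $\nu>1$, Jensen's inequality gives
\[
\frac1\nu=\int_0^1e^{-u\nu\theta(\nu)}du\ge e^{-\nu\theta(\nu)/2},
\]
that is, $\nu\theta(\nu)\ge2\log\nu$. The limiting loss is therefore at least $2(\log R-t)/(R\theta(R))$. Again the only minimizer is $t=\log R$, and the spending there is $c\log R$.
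\end{proof}

The last proof shows why the rule breaks down. A single log-convex protection cannot remove a risk at finite cost. In a supercritical network with rare attacks, a finite budget brings the epidemic to its threshold and removes almost all of the risk.

\section{Spending rules for finite networks}\label{sec:finite}

\subsection{General model of a monotone risk}

We return to $n$ agents. Let $Z_i=1$ if agent $i$ is in state $N$, and $Z_i=0$ otherwise. The $Z_i$ are independent. A \emph{monotone risk} is a non-decreasing function $f:\{0,1\}^n\to\R_+$, and the expected loss is $L(x)=\E f(Z)$. The networks of Section \ref{sec:net} are examples, with $f(z)$ the loss averaged over scenarios. So are weak protection and threshold models of contagion.

It is convenient to absorb the vulnerabilities into $f$. Let $U$ have independent Bernoulli coordinates with means $v_i$, and let $\wedge$ denote the coordinatewise minimum. Put
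\[
\bar f(z)=\frac{\E f(U\wedge z)}{L(0)},\qquad \Lambda(t)=\E_t\bar f(Z)\quad(t\in\R_+^n),
\]
where under $\Prob_t$ the $Z_i$ are independent with means $e^{-t_i}$. Then $\bar f$ is non-decreasing and $\bar f(1,\dots,1)=1$. Moreover $L(x)=L(0)\Lambda(t)$ when $t_i=\log(v_i/s_i(x_i))$.

The next lemma is the only place in this section where log-convexity is used.

\begin{lemma}\label{lem:foc}
Let $x^*$ be an optimum with spending ratio $r$. Let $t_i=\log(v_i/s_i(x_i^*))$ and $\rho=\Lambda(t)\in(0,1]$. Then
\[
r\le1-\rho\qquad\mbox{and}\qquad r\le-t\cdot\nabla\Lambda(t).
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$, log-convexity gives $s_i(ux_i^*)\le v_ie^{-ut_i}$. By monotonicity, $L(ux^*)\le L(0)\Lambda(ut)$. Since $x^*$ does at least as well as $ux^*$,
\[
(1-u)r\le\Lambda(ut)-\Lambda(t).
\]
Take $u=0$ for the first bound. Divide by $1-u$ and let $u\to1$ for the second.
\end{proof}

Our examples rest on two elementary facts. The second is a case of a result of Pledger and Proschan \cite{pp}.

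\begin{lemma}\label{lem:tan}
Let $V:\R_+\to[0,1]$ be continuous with $V(0)=1$. Suppose that $(1-V(u))/u$ attains a maximum $c_0>0$ at $u_0>0$. If $0<c<c_0$, then every minimizer $u$ of $V(u)+cu$ satisfies $cu\ge(c/c_0)(1-V(u_0))$.
\end{lemma}

\begin{proof}
For $u<u_0$ we have $V(u)+cu\ge1-(c_0-c)u>1-(c_0-c)u_0=V(u_0)+cu_0$. So every minimizer is at least $u_0$.
\end{proof}

\begin{lemma}\label{lem:even}
For every $h$, among all $t$ with a given sum, $\Prob_t(\sum_iZ_i\ge h)$ is minimal when the $t_i$ are equal.
\end{lemma}

\begin{proof}
Replacing $t_i$ and $t_j$ by their average preserves $\Prob_t(Z_i+Z_j=2)$. It does not increase $\Prob_t(Z_i+Z_j\ge1)=e^{-t_i}+e^{-t_j}-e^{-t_i-t_j}$. So it does not increase the probability in the statement. A minimizer with the least value of $\sum_it_i^2$ therefore has equal coordinates.
\end{proof}

\subsection{Networks of bounded width}

Let $b:\{0,1\}^n\to\{0,1\}$ be non-decreasing. A set $C$ of agents is a \emph{cut} of $b$ if $b(z)=0$ whenever $z$ vanishes on $C$. The \emph{width} of $b$ is the largest size of a cut that is minimal for inclusion.

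In the model of Section \ref{sec:net}, each scenario and each agent $j$ define such a function, the indicator that $j$ is hit. The \emph{width of the network} is the largest width of these functions, over all agents and all scenarios of positive probability.

For $k\ge2$, let $\zeta_k$ be the positive solution of $e^\zeta=1+k\zeta$. Define
\[
g_1=1/e,\qquad g_k=1-e^{-\zeta_k}\quad(k\ge2).
\]
Numerically, $g_2\approx0.715$, $g_3\approx0.851$ and $g_4\approx0.903$.

\begin{theorem}\label{th:width}
Let $k\ge1$. In a network of width at most $k$, every optimum satisfies
\[
|x^*|\le g_k\,L(0).
\]
No smaller constant is valid for all such networks, the law of the scenario being arbitrary.
\end{theorem}

\begin{remark}
Suppose that each scenario attacks a single agent $o$, and that all links lie in a fixed graph with no $K_{2,k+1}$ minor. Then the width is at most $k$. Indeed, let $C$ be a minimal cut for $j$ with $|C|\ge2$, so that $o,j\notin C$. After $C$ is deleted, the agents reachable from $o$ and the agents that can reach $j$ form two disjoint connected sets. By minimality each member of $C$ is adjacent to both, which gives a $K_{2,|C|}$ minor. For a worm with one entry point, the $1/e$ rule thus holds on all forests, and a $72\%$ rule holds on all outerplanar graphs.
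\end{remark}

We need to bound the derivative in Lemma \ref{lem:foc}. For the uniform measure, the following inequality is Traxler's bound on the average sensitivity of $k$-CNF formulas \cite{trax}; see also \cite{st}. The argument is that of Paturi, Pudl\'ak and Zane \cite{ppz}. We give it in full because we need unequal probabilities.

\begin{lemma}\label{lem:ppz}
Let $b\not\equiv0$ be non-decreasing, of width at most $k$, and let $P(t)=\E_tb(Z)$. Then $-t\cdot\nabla P\le kP\log(1/P)$.
\end{lemma}

\begin{proof}
Call $i$ \emph{critical} for $z$ if $b(z)=1$ and setting $z_i$ to $0$ makes $b$ vanish. Since $P$ is affine in each $e^{-t_i}$, we have $-\partial_iP=\Prob_t(i\mbox{ is critical})$.

Fix an ordering $\pi$ of the agents. Call $i$ \emph{forced} in $z$ if it is the last element of a minimal cut on whose other elements $z$ vanishes. This depends only on the coordinates before $i$. Let $W(z,\pi)$ be the sum of $t_i$ over the forced agents.

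Generate a random vector in the order $\pi$, as follows. A forced coordinate is set to $1$. Any other coordinate $i$ is set to $1$ with probability $e^{-t_i}$. If $b(z)=1$, all forced coordinates of $z$ equal $1$, so the procedure returns $z$ with probability $\Prob_t(Z=z)e^{W(z,\pi)}$. Summing over such $z$ gives
\[
\E_t\big[b(Z)e^{W(Z,\pi)}\big]\le1 .
\]
Now let $\pi$ be uniform and independent of $Z$. By Jensen's inequality,
\[
\E_t[W(Z,\pi)\mid b(Z)=1]\le\log(1/P).
\]
If $i$ is critical for $z$, then $\{i\}\cup\{j:z_j=0\}$ contains a minimal cut. This cut contains $i$, because $b(z)=1$. With probability at least $1/k$, agent $i$ comes last in it and is forced. The conditional expectation is therefore at least $(kP)^{-1}\sum_it_i\Prob_t(i\mbox{ is critical})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:width}]
If $b$ has width at most $k$ and $u\in\{0,1\}^n$, then so has $z\mapsto b(u\wedge z)$. Indeed, if $C$ is a cut of the new function, then $C\cup\{i:u_i=0\}$ contains a cut $C'$ of $b$ with $|C'|\le k$, and $C\cap C'$ is a cut of the new function.

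Hence $\bar f$ is a non-negative combination of non-zero, non-decreasing Boolean functions of width at most $k$. Evaluating at $(1,\dots,1)$ shows that the weights sum to one. Lemmas \ref{lem:foc} and \ref{lem:ppz}, with the concavity of $P\log(1/P)$, give
\[
r\le\min\{1-\rho,\ k\rho\log(1/\rho)\}.
\]
For $k=1$ this is at most $1/e$. For $k\ge2$, write $\rho=e^{-\zeta}$ and note that $\zeta_k>1$. If $\zeta\le\zeta_k$, the first term is at most $g_k$. If $\zeta\ge\zeta_k$, the second is at most $k\zeta_ke^{-\zeta_k}=g_k$.

We now show that $g_k$ cannot be lowered. For $k=1$, a single agent who is always attacked, with $\ell=1$ and $s(x)=e^{-ex}$, spends exactly $1/e$.

Let $k\ge2$, $c>0$, and $n=k^2m^3$ with $m$ a large integer. Take $n$ agents with no loss and with $s(x)=e^{-\alpha x}$, where $\alpha=nm^{-1/k}/c$. Add a target with loss $1$ and $s\equiv1$. To draw a scenario, choose uniformly a sequence of $m$ disjoint layers, each made of $k$ of the $n$ agents. The first layer is attacked. The transmitting links are all those from a layer to the next, and from the last layer to the target. Every non-empty minimal cut is a layer or a single agent, so the width is $k$. Also $L(0)=1$.

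The target is hit if and only if each layer has an agent in state $N$. Thus
\[
L(x)=\E\prod_{\mathrm{layers}\ A}\Big(1-\prod_{i\in A}(1-e^{-\alpha x_i})\Big).
\]
If the $mk$ indices in this expression were drawn with replacement, the expectation would be $(1-\gamma^k)^m$, where $\gamma=\frac1n\sum_i(1-e^{-\alpha x_i})$. A repetition has probability at most $(mk)^2/n=1/m$. So for all $x$,
\[
|L(x)-(1-\gamma^k)^m|\le1/m .
\]
If $|x|=cu$, concavity gives $\gamma\le1-\exp(-um^{-1/k})$, with equality for equal investments. The least loss achievable with budget $cu$ therefore converges to $V(u)=e^{-u^k}$ as $m\to\infty$, uniformly on $[0,1/c]$.

The derivative of $(1-V(u))/u$ has the sign of $1+k\zeta-e^\zeta$ with $\zeta=u^k$. So its maximum $c_0$ is attained at $u_0=\zeta_k^{1/k}$, where $1-V(u_0)=g_k$. By Lemma \ref{lem:tan}, for $c<c_0$ the lower limit of the spending ratios is at least $(c/c_0)g_k$. Let $c$ increase to $c_0$.
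\end{proof}

In this example the planner does not know the layers, and so cannot concentrate the budget on one of them. Width remains an obstacle when the planner knows everything.

\begin{proposition}\label{prop:known}
Fix any deterministic scenario of width $k\ge2$. The supremum of the spending ratio, over all losses and protections, lies between $g_k^k$ and $g_k$. Moreover $g_k^k>1/2$, and $g_k^k\to1$ as $k\to\infty$.
\end{proposition}

A known scenario thus obeys the $1/e$ rule for all losses and protections if and only if its width is at most one. A family of known scenarios admits a common bound below one if and only if its widths are bounded.

\begin{proof}
The upper bound is Theorem \ref{th:width}. Let $C$ be a minimal cut of size $k$ for an agent $j$. Give loss $1$ to $j$ and no loss to the others. Use $s(x)=e^{-kx/c}$ on $C$ and $s\equiv1$ elsewhere. By minimality, $j$ is hit exactly when some member of $C$ is in state $N$.

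By Lemma \ref{lem:even}, the least loss with budget $cu$ is $V(u)=1-(1-e^{-u})^k$. The function $(1-V(u))/u$ is maximal at $u=\zeta_k$, where $1-V=g_k^k$. Lemma \ref{lem:tan} gives the lower bound. Finally $g_2^2>0.51$, while for $k\ge3$ we have $\zeta_k>1.9$ and
\[
g_k^k=\Big(1+\frac1{k\zeta_k}\Big)^{-k}\ge e^{-1/\zeta_k}>\frac12 .
\]
The limit follows from $\zeta_k\to\infty$.
\end{proof}

\subsection{The largest ratio for $n$ agents}

Let $r_n$ be the supremum of the spending ratio over all monotone risks on $n$ agents and all protections. Put
\[
\kappa=\max_{t>0}\frac{t^2}{e^t-1}\approx0.6476,
\]
and let $\tau\approx1.594$ be the point where the maximum is attained.

\begin{theorem}\label{th:n}
As $n\to\infty$,
\[
r_n=1-\frac{1+o(1)}{\sqrt{\kappa n\log n}} .
\]
\end{theorem}

\begin{remark}
The upper bound covers every network of Section \ref{sec:net}. The matching example is a threshold risk: a common loss occurs when at least a fraction $e^{-\tau}\approx20\%$ of the agents is in state $N$. We do not claim that contagion along paths attains this rate.
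\end{remark}

\begin{proof}
Write $\delta_n=(\kappa n\log n)^{-1/2}$.

\emph{Upper bound.} We adapt the exponential moment argument behind the level-one inequality for Boolean functions \cite{od}. Take $r,t,\rho$ as in Lemma \ref{lem:foc}. Let
\[
Y_i=\frac{t_i(Z_i-e^{-t_i})}{1-e^{-t_i}},\qquad Y=\sum_iY_i,
\]
with $Y_i=0$ if $t_i=0$. Differentiating the product measure gives $-t\cdot\nabla\Lambda(t)=\E_t[\bar f(Z)Y]$.

Each $Y_i$ has mean zero and variance $t_i^2/(e^{t_i}-1)\le\kappa$. Its only positive value is $t_i$, taken with probability $e^{-t_i}$. We use $e^y\le1+y+y^2/2+\max(y,0)^3e^y/6$ and $\max_{u\ge0}u^3e^{-u/2}<12$. For $0<\xi\le1/2$, they give
\[
\E_te^{\xi Y_i}\le\exp(\kappa\xi^2/2+2\xi^3).
\]
Apply Jensen's inequality to the probability measure with density $\bar f/\rho$. Since $\bar f\le1$,
\[
\frac{\xi}{\rho}\,\E_t[\bar f(Z)Y]\le\log\frac{\E_te^{\xi Y}}{\rho}\le\log\frac1\rho+\frac{\kappa n\xi^2}{2}+2n\xi^3 .
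\]
Choose $\xi=\delta_n\log n$. For large $n$ we have $\xi\le1/2$ and $2n\xi^3\le1$, so that
\[
r\le\frac{\rho}{\delta_n\log n}\Big(\log\frac1\rho+\frac12\log n+1\Big).
\]
Fix $\epsilon\in(0,1)$. The right-hand side increases with $\rho\in(0,1]$, and its value at $\rho=(1-\epsilon)\delta_n$ tends to $1-\epsilon$. So if $\rho\le(1-\epsilon)\delta_n$, then $r\le1-\epsilon+o(1)$. Otherwise $r\le1-\rho<1-(1-\epsilon)\delta_n$. Hence $r_n\le1-(1-\epsilon)\delta_n$ for large $n$.

\emph{Lower bound.} Let $h=\lceil ne^{-\tau}\rceil$, let $f$ be the indicator of $\sum_iz_i\ge h$, and let $s_i(x)=e^{-nx/c}$. By Lemma \ref{lem:even}, the least loss with budget $cu$ is $1-F(u)$, where
\[
F(u)=\Prob\big(\mathrm{Bin}(n,e^{-u})<h\big).
\]
Let $u_n$ maximize $F(u)/u$. Lemma \ref{lem:tan} gives $r_n\ge F(u_n)$, so it remains to estimate $1-F(u_n)$. We have
\[
F'(u)=h\binom nh e^{-hu}(1-e^{-u})^{n-h},\qquad
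B(u):=-\frac{F''(u)}{F'(u)}=h-\frac{n-h}{e^u-1}.
\]
The function $B$ is increasing and vanishes at $\bar u_n=\log(n/h)$, which tends to $\tau$. Thus $F$ is strictly convex on $[0,\bar u_n]$, with $F(0)=0$. It follows that $u_n$ exists, that $u_n\ge\bar u_n$, and that $F'(u_n)=F(u_n)/u_n$.

By the law of large numbers, $F(u)\to1$ for every fixed $u>\tau$. Therefore
\[
\frac{1-o(1)}{\tau}\le\frac{F(u_n)}{u_n}\le\frac1{u_n}\le\frac1{\bar u_n}.
\]
Hence $u_n\to\tau$ and $F'(u_n)\to1/\tau$. By Stirling's formula, $F'(\bar u_n)=h\,\Prob(\mathrm{Bin}(n,h/n)=h)$ is of order $\sqrt n$. So
\[
\int_{\bar u_n}^{u_n}B=\log\frac{F'(\bar u_n)}{F'(u_n)}=\frac12\log n+O(1).
\]
Uniformly on $[\bar u_n,u_n]$, we have $B'\sim n/(e^\tau-1)=\kappa n/\tau^2$. Consequently
\[
B(u_n)^2=2\int_{\bar u_n}^{u_n}BB'\sim\frac{\kappa n\log n}{\tau^2}.
\]
Since $B$ is increasing, $F'(u)\le F'(u_n)e^{-B(u_n)(u-u_n)}$ for $u\ge u_n$. Integrating gives
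\[
1-F(u_n)\le\frac{F'(u_n)}{B(u_n)}=(1+o(1))\,\delta_n ,
\]
which completes the proof.
\end{proof}

\section{Conclusion}

Log-convex protections keep each selfish agent within the $1/e$ rule, but they need not keep the planner within it. On large Erd\H{o}s--R\'enyi graphs that the planner does not observe, with strong protection, the rule holds for all populations exactly up to the epidemic threshold. On finite networks it is the first of a sequence of sharp rules indexed by the width. For general monotone risks, the margin that remains is of order $1/\sqrt{n\log n}$.

Several questions are left open. For a known scenario of width $k\ge2$, Proposition \ref{prop:known} only places the best constant between $g_k^k$ and $g_k$. We do not know how close to one the ratio can be for $n$ agents when contagion follows paths. It would also be useful to find the analogue of Theorem \ref{th:iff} for weak protection, and for a planner who observes the degrees of the agents.

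\end{document}
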